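# Sup-norm estimation for d-dimensional Hölder classes whose anisotropy changes from point to point

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a function of $d$ variables in sup-norm in the Gaussian white noise model. At each point the function satisfies an anisotropic Hölder condition. The vector of exponents belongs to a known finite set $B\subset(0,1]^d$, but may depend on the point in an arbitrary way. When $d\le 4$ or $\mathrm{card}(B)\le 4$, we find the minimax risk up to a constant factor and attain it adaptively over the subsets of $B$. The variation of the anisotropy leaves the rate unchanged if $d\le3$, and can cost a power of $n$ as soon as $d\geq4$. In any dimension, the fraction of the effective smoothness which remains for the worst finite sets $B$ is $1/2$ plus a term of exact order $1/d$.

**Key Words:** anisotropic Hölder class, pointwise regularity, minimax rate, uniform norm, white noise model.

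## 1 Introduction

Anisotropic smoothness improves rates of convergence because the data can be averaged over boxes which are long in the regular directions. These directions need not be known in advance. We ask whether they need to be the same everywhere.

The observation is
$$dY_t=f(t)\,dt+\frac{\sigma}{\sqrt n}\,dW_t,\qquad t\in\mathbb R^d, \tag{1}$$
where $\sigma>0$ is known and $dW$ is a standard Gaussian white noise. Fix $L\in(0,\infty)^d$. We call $\beta\in(0,1]^d$ a *type of $f$ at $x$* if
$$|f(y)-f(x)|\le L_1|y_1-x_1|^{\beta_1}+\dots+L_d|y_d-x_d|^{\beta_d}\quad\text{for all }y\in\mathbb R^d. \tag{2}$$
The Hölder class $\Sigma(\beta,L)$ consists of the functions which have type $\beta$ at every point. Put
$$\overline\beta=\Big(\sum_{i=1}^d1/\beta_i\Big)^{-1},\qquad \psi_n(s)=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+1}}.$$
The minimax rate on $\Sigma(\beta,L)$ for the norm $\|g\|_\infty=\sup_{[0,1]^d}|g|$ is $\psi_n(\overline\beta)$ (Bertin (2004)). Bertin (2005) proved that one estimator attains these rates for all $\beta$ in a finite set $B$ on which the effective smoothness $\overline\beta$ takes distinct values. She also bounded the adaptive constants.

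In that problem, one $\beta\in B$ serves for all $x$. We exchange the two quantifiers and consider
$$\Lambda(B,L)=\{f:\mathbb R^d\to\mathbb R\ :\ \text{at every }x,\ f\text{ has a type in }B\}.$$
These functions are continuous, and $\Lambda(\{\beta\},L)=\Sigma(\beta,L)$. For a fixed $p>0$, let
$$R_n(\theta_n,B)=\sup_{f\in\Lambda(B,L)}\big(\mathbb E_f\|\theta_n-f\|_\infty^p\big)^{1/p},\qquad R_n(B)=\inf_{\theta_n}R_n(\theta_n,B),$$
the infimum being taken over all estimators. An oracle who knows the type at each point can average over the corresponding box. It attains the rate $\psi_n(s(B))$, where $s(B)=\min_{\beta\in B}\overline\beta$. Can an estimator do as well?

We prove that it can for every finite $B$ if and only if $d\le3$. For $d=4$ we determine the rate for every finite $B$. For example, let $B$ consist of the four permutations of $(1,\frac12,\frac12,\frac12)$. The rate is $(\log n/n)^{1/9}$ on each class $\Sigma(\beta,L)$, but it is $(\log n/n)^{1/10}$ on $\Lambda(B,L)$. In any dimension the rate $\psi_n\big(\frac{d+1}{2d}s(B)\big)$ is attainable, and the limit $1/2$ of this factor cannot be improved. When both $d$ and $\mathrm{card}(B)$ exceed 4, we do not determine the rate for each individual $B$.

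Bandwidths depending on the point are used by Kerkyacharian et al. (2001), Goldenshluger and Lepski (2008) and Lepski (2015), and sup-norm oracle inequalities are proved in Lepski (2013). In the anisotropic classes of these papers, each function has a single vector of exponents. The closest setting that we know is that of Jeong and Ročková (2023), where the exponents are constant on the cells of a partition into boxes and jumps are allowed. They work with the $L_2$ loss and recover the usual rate up to a logarithm. We know of no earlier study of $\Lambda(B,L)$.

The comparison of convolved estimators in Bertin (2005) uses the fact that a window with small bias at one point has small bias at the neighbouring points too. This is not available on $\Lambda(B,L)$. Our upper bounds rest instead on two connectedness arguments (Propositions 2 and 3). Our lower bounds use formulas built from minima and maxima. They were suggested by the certificate complexity of Boolean functions (see Buhrman and de Wolf (2002)).

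## 2 Main results

### 2.1 The set B

The set $B\subset(0,1]^d$ is finite and non-empty. Given four vectors, let $[\beta^{(1)},\dots,\beta^{(4)}]$ be the vector whose $i$-th coordinate is the second largest of $\beta_i^{(1)},\dots,\beta_i^{(4)}$, counted with multiplicity. We define
$$s^*(B)=\min\big\{\overline\gamma:\ \gamma=[\beta^{(1)},\dots,\beta^{(4)}],\ \ \beta^{(1)},\dots,\beta^{(4)}\in B\big\}, \tag{3}$$
where repetitions are allowed.

**Lemma 1.** *We have $\frac34s(B)<s^*(B)\le s(B)$. If $d\le3$ or $\mathrm{card}(B)\le3$, then $s^*(B)=s(B)$.*

It is convenient to work with reciprocals. We identify a type $\beta$ with $a=(1/\beta_1,\dots,1/\beta_d)$, and write $A$ for the set of these vectors. For a vector $r$ with positive coordinates, $|r|=\sum_ir_i$. The symbols $\vee$ and $\wedge$ denote coordinatewise maxima and minima. We put
$$\kappa(B)=1/s(B)=\max_{a\in A}|a|,\qquad \kappa^*(B)=1/s^*(B).$$
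Note that $\delta=\psi_n(1/\kappa)$ solves $n\delta^{2+\kappa}=\log n$.

### 2.2 Three estimators

For $\delta\in(0,1)$ and $r\in(0,\infty)^d$, let $H_r=\prod_i[-\delta^{r_i}/2,\delta^{r_i}/2]$. This box has volume $\delta^{|r|}$. Let $P_rf(x)$ be the mean of $f$ over $x+H_r$, and let $P_rY(x)=\delta^{-|r|}\int_{x+H_r}dY$. If $f$ has type $a$ at $x$, then
$$|f(y)-f(x)|\le|L|\delta\quad\text{for all }y\in x+2H_a. \tag{4}$$
We also use the norm $\|g\|_*=\sup_{[-1,2]^d}|g|$.

*A linear estimator.* Take $\delta=\psi_n(s^*(B))$. Let $\Gamma_i=\{a_i:a\in A\}$ and $\Gamma=\prod_i\Gamma_i$. For $\rho\in\Gamma_i$, let $P_{i,\rho}$ be the operator which averages in the $i$-th variable over a centred interval of length $\delta^\rho$. Put
$$\Delta_{i,\rho}=P_{i,\rho}-P_{i,\rho^-},$$
where $\rho^-$ is the largest element of $\Gamma_i$ below $\rho$. If there is no such element, put $\Delta_{i,\rho}=P_{i,\rho}$. We define
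$$\Delta_r=\prod_{i=1}^d\Delta_{i,r_i},\qquad Q_B=\sum_{r\in\Gamma,\ |r|\le\kappa^*(B)}\Delta_r,\qquad \hat f_B=Q_BY.$$
Sums of this form go back to Smolyak (1963). For their wavelet version in statistics, see Neumann (2000).

*An adaptive estimator.* List the non-empty subsets $B_1,\dots,B_N$ of $B$ so that $\delta_k=\psi_n(s^*(B_k))$ is non-decreasing in $k$. Write $Q_k=Q_{B_k}$, this operator being built with $\delta=\delta_k$. For a constant $\lambda>0$, let
$$\hat k=\min\big\{k:\ \|Q_lY-Q_kQ_lY\|_\infty\le\lambda\delta_l\ \text{ for all }l>k\big\},\qquad\widetilde f=Q_{\hat k}Y.$$
This is the rule of Bertin (2005), which follows Lepski and Levit (1998), applied to the operators $Q_k$.

*A minimum distance estimator.* Let $\kappa'=\frac{2d}{d+1}\kappa(B)$, $\nu=\kappa'/d$ and $\delta=\psi_n(1/\kappa')$. Define
$$\mathcal R=\{a\vee b:\ a,b\in A,\ |a\vee b|\le\kappa'\}\cup\{(\nu,\dots,\nu)\},\qquad\mathcal C(g)=\max_{r\in\mathcal R}\|P_rY-P_rg\|_*.$$
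Fix a sequence $(g_k)$ in $\Lambda(B,L)$ which is dense in this class for the uniform norm on $[-2,3]^d$. The estimator $\check f_B$ is the first $g_k$ such that $\mathcal C(g_k)\le\inf_l\mathcal C(g_l)+\delta$. Fitting local averages in this way is an idea of Nemirovski (1985).

### 2.3 A lower bound for every finite set B

**Theorem 1.** *For every $d$ and every finite $B$,*
$$\liminf_{n\to\infty}\ R_n(B)/\psi_n(s^*(B))>0.$$

### 2.4 Exact rates when d ≤ 4 or card(B) ≤ 4

**Theorem 2.** *Suppose that $d\le4$ or $\mathrm{card}(B)\le4$. Then*
$$\limsup_{n\to\infty}\ R_n(\hat f_B,B)/\psi_n(s^*(B))<\infty,$$
*so that $\psi_n(s^*(B))$ is the minimax rate on $\Lambda(B,L)$. Moreover, if $\lambda$ is large enough in terms of $B,L,\sigma$ and $p$, then*
$$\limsup_{n\to\infty}\ \max_{\emptyset\ne B'\subset B}\ R_n(\widetilde f,B')/\psi_n(s^*(B'))<\infty.$$

By Lemma 1, the oracle rate is therefore attained when $d\le3$ or $\mathrm{card}(B)\le3$, without even a logarithmic loss.

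### 2.5 Bounds in arbitrary dimension

**Theorem 3.** *For every $d$ and every finite $B$,*
$$\limsup_{n\to\infty}\ R_n(\check f_B,B)\Big/\psi_n\Big(\frac{d+1}{2d}\,s(B)\Big)<\infty.$$

**Theorem 4.** *Let $d\ge4$, $m=\lfloor d/2\rfloor$ and $\tau>\frac{m+1}{2m}$. There is a set $B$, made of $2m$ permutations of a single vector, such that*
$$\liminf_{n\to\infty}\ R_n(B)/\psi_n(\tau s(B))>0.$$

Let $\tau_d$ be the supremum of the numbers $\tau$ such that $R_n(B)=O(\psi_n(\tau s(B)))$ for all finite $B\subset(0,1]^d$. It is the fraction of the effective smoothness which can be guaranteed in dimension $d$. Lemma 1 and the four theorems give
$$\tau_1=\tau_2=\tau_3=1,\qquad\tau_4=\frac34,\qquad\frac12+\frac1{2d}\le\tau_d\le\frac12+\frac1{2\lfloor d/2\rfloor}\quad(d\ge5).$$

### 2.6 Some remarks

1. Let $B$ consist of all permutations of a vector with $k$ coordinates equal to $\gamma$ and $d-k$ coordinates equal to $b<\gamma$. If $4k\le d$, four of these vectors have disjoint sets of regular directions, so $s^*(B)=b/d$. Averaging over cubes attains $\psi_n(b/d)$, which is thus the minimax rate. Every point has $k$ regular directions, and no estimator can improve its rate by using them.

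2. The loss does not come from the size of the class. For each $a\in A$, cover $[0,1]^d$ by a grid of translates of $H_a$. For each cell, record whether it contains a point of type $a$ and, if so, the value of $f$ at such a point to within $\delta$. By (4), this determines $f$ on $[0,1]^d$ up to $O(\delta)$. Bounded parts of $\Lambda(B,L)$ therefore have metric entropy $O(\delta^{-1/s(B)}\log(1/\delta))$. The exponent is that of the largest class $\Sigma(\beta,L)$.

3. Linear estimators cannot give Theorem 3 in general. Let $d=k^2$, and let $B$ consist of the permutations of a vector with $2k-1$ coordinates equal to $b$ and the others equal to 1. Index the coordinates by pairs $(i,j)$. For a set $J$ of pairs, put
$$F_J(x)=\max_i\min_j\ 1_{\{(i,j)\in J\}}\big(1-|x_{ij}|\delta^{-1/b}\big)_+ .$$
At any point, one row gives a sharp lower bound for $F_J$, and one entry per row gives a sharp upper bound. As in Section 4, this yields $(\min_iL_i)\delta F_J\in\Lambda(B,L)$.

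   The function $h=\sum_J(-1)^{\mathrm{card}J}F_J$ vanishes outside $[-\delta^{1/b},\delta^{1/b}]^d$, and $|h(0)|=1$. If $\int K\,dY$ estimates $f(0)$ with maximal bias $\mathsf b$, then $\delta\le D(\mathsf b+\|K\|_2\,\delta^{1+d/(2b)})$ for a constant $D$. Taking $\delta=n^{-1/(2+d/b)}$ shows that its risk is at least of this order. For $k\ge4$ and small $b$, this is slower than the rate in Theorem 3.

4. We do not study exact constants, and the value of $\tau_d$ for $d\ge5$ remains open within the above bounds.

## 3 Some preliminary results

From now on $n\ge3$. The letter $D$ denotes positive constants which may change from line to line and depend neither on $n$ nor on $f$. We write $\xi=\sigma n^{-1/2}W$, so that $P_rY=P_rf+P_r\xi$. Lemma 1 and the following propositions are proved in Section 8.

**Proposition 1.** *Let $\kappa>0$, $\delta=\psi_n(1/\kappa)$ and $|r|\le\kappa$. Then, for $t\ge0$,*
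$$\mathbb P\big(\|P_r\xi\|_*>(D+t)\delta\big)\le2n^{-t^2/(2\sigma^2)}.$$
*In particular $\mathbb E\|P_r\xi\|_*^q=O(\delta^q)$ for every $q>0$.*

The next proposition explains the role of dimension three. The *mixed difference* of a function on a box with sides parallel to the axes is the alternating sum of its values at the vertices.

**Proposition 2.** *Let $k\le3$ and $\varepsilon>0$, and let $F$ be continuous on a $k$-dimensional box. Say that direction $i$ is flat at $x$ if $|F(y)-F(x)|\le\varepsilon$ for all $y$ in the box which differ from $x$ only in coordinate $i$. If every point of the box has a flat direction, then the mixed difference of $F$ is at most $60\varepsilon$ in absolute value.*

This is false for $k=4$, as $(x_1\wedge x_2)\vee(x_3\wedge x_4)$ on $[0,1]^4$ shows. In higher dimensions we use the following substitute.

**Proposition 3.** *Let $f,g\in\Lambda(B,L)$, $\delta\in(0,1)$ and $\varepsilon\ge|L|\delta$. If $\|P_r(f-g)\|_*\le\varepsilon$ for all $r\in\mathcal R$, then*
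$$\|f-g\|_\infty\le\big(3+14\,d\,\mathrm{card}(B)\big)\varepsilon.$$

The last proposition reduces a lower bound to the construction of two functions.

**Proposition 4.** *Let $\kappa,D_0>0$. Suppose that for all small $\delta>0$ there are functions $F,G:\mathbb R^d\to[-2,2]$ with the following properties.*

*(a) For $\Phi\in\{F,G\}$ and every $x$, there is $\beta\in B$ such that $\delta|\Phi(y)-\Phi(x)|\le D_0\sum_i|y_i-x_i|^{\beta_i}$ for all $y$.*

*(b) $|F-G|\ge1$ at some point.*

*(c) The set $\{F\ne G\}$ has Lebesgue measure at most $D_0\delta^\kappa$ in every translate of $[0,1]^d$.*

*Then $\liminf_{n\to\infty}R_n(B)/\psi_n(1/\kappa)>0$.*

## 4 Proof of Theorem 1

Let $\beta^{(1)},\dots,\beta^{(4)}$ attain the minimum in (3), with reciprocals $a^{(1)},\dots,a^{(4)}$. Let $r_i$ be the second smallest of the four numbers $a_i^{(m)}$, so that $|r|=\kappa^*(B)$. Assign each coordinate $i$ to one index $m$ which minimizes $a_i^{(m)}$. This partitions $\{1,\dots,d\}$ into sets $J_1,\dots,J_4$, possibly empty, such that
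$$r_i\beta_i^{(m)}\le1\quad\text{for }i\notin J_m. \tag{5}$$
With the convention $\max\emptyset=0$, put
$$b_m(x)=\Big(1-\max_{i\in J_m}|x_i|\delta^{-r_i}\Big)_+,\qquad(w_1,w_2,w_3,w_4)=(1-b_1,\ b_2,\ b_3,\ 1-b_4).$$
We define two functions with values in $[0,1]$. Distributivity gives two expressions for each:
$$\begin{aligned}G&=(w_1\wedge w_2)\vee(w_3\wedge w_4)\\&=(w_1\vee w_3)\wedge(w_1\vee w_4)\wedge(w_2\vee w_3)\wedge(w_2\vee w_4),\\ F&=(w_1\wedge w_2)\vee(w_2\wedge w_3)\vee(w_3\wedge w_4)\\&=(w_1\vee w_3)\wedge(w_2\vee w_3)\wedge(w_2\vee w_4).\end{aligned}$$
We check the conditions of Proposition 4 with $\kappa=|r|$.

Let $\Phi\in\{F,G\}$ and fix $x$. Choose a pair of indices $V$ attaining the maximum at $x$ in the first expression for $\Phi$. Choose a pair $V'$ attaining the minimum at $x$ in the second. For all $y$,
$$\min_{k\in V}w_k(y)\le\Phi(y)\le\max_{k\in V'}w_k(y),$$
with equalities at $y=x$. Each pair in the first expression meets each pair in the second, so some index $m$ lies outside $V\cup V'$. Consequently
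$$|\Phi(y)-\Phi(x)|\le\max_{k\ne m}|w_k(y)-w_k(x)|\le\max_{i\notin J_m}\big(1\wedge|y_i-x_i|\delta^{-r_i}\big).$$
We have $1\wedge t\le t^\alpha$ for $t\geq 0$ and $0<\alpha\le1$. By (5), the right-hand side is therefore at most $\delta^{-1}\max_i|y_i-x_i|^{\beta_i^{(m)}}$. This proves (a).

At the origin $w=(0,1,1,0)$, so $F(0)=1$ and $G(0)=0$. This proves (b).

Finally, $F=G\vee(w_2\wedge w_3)$. If $b_2=0$ or $b_3=0$, then $w_2\wedge w_3=0$. If $b_1=0$, then $G\ge w_2$, and if $b_4=0$, then $G\ge w_3$. In all these cases $F=G$. Hence $\{F\ne G\}\subset2H_r$, which proves (c) and the theorem.

## 5 Proof of Theorem 2

• **The linear estimator**

Let $f\in\Lambda(B,L)$ and $\delta=\psi_n(s^*(B))$. The operator $Q_B$ is a fixed linear combination of operators $P_r$ with $|r|\le\kappa^*(B)$, so Proposition 1 controls $Q_B\xi$. It remains to prove that
$$\sup_{\mathbb R^d}|Q_Bf-f|\le D\delta. \tag{6}$$
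The sum $\sum_{r\in\Gamma}\Delta_r$ telescopes to $P_{\bar r}$, where $\bar r_i=\max\Gamma_i$. By (4), $|P_{\bar r}f-f|\le|L|\delta$. It is thus enough to show that $|\Delta_rf|\le D\delta$ for each $r\in\Gamma$ with $|r|>\kappa^*(B)$.

Fix such an $r$, and put $U_a=\{i:a_i<r_i\}$ for $a\in A$. These sets are non-empty, because $|a|\le\kappa^*(B)$. No four of them are pairwise disjoint. Otherwise, in each coordinate $i$, at least three of the four vectors would satisfy $a_i\ge r_i$, and (3) would give $|r|\le\kappa^*(B)$.

It follows that some set $I$ of at most three coordinates meets every $U_a$:

- If $d\le3$, take all the coordinates.
- If $d=4$, some singleton $\{i\}$ is not one of the $U_a$. Take its complement.
- If $\mathrm{card}(B)\le3$, take one element of each $U_a$.
- If $\mathrm{card}(B)=4$, take a common element of two of the sets and one element of each of the other two.

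Remove from $I$ any coordinate which belongs to no $U_a$. Then $r_i^-$ exists for each $i\in I$.

The number $\prod_{i\in I}\Delta_{i,r_i}f(x)$ is an average of mixed differences of $f$ on boxes of dimension $\mathrm{card}(I)$, whose side in direction $i$ has length at most $\delta^{r_i^-}$. Let $y$ be a point of such a box, let $a\in A$ be a type of $f$ at $y$, and let $i\in I\cap U_a$. Then $a_i\le r_i^-$. By (4), direction $i$ is flat at $y$ with $\varepsilon=|L|\delta$.

Proposition 2 now bounds each mixed difference by $60|L|\delta$. The other factors of $\Delta_r$ have norm at most 2 on bounded functions. Hence $|\Delta_rf|\le60\cdot2^d|L|\delta$, and (6) follows.

• **The adaptive estimator**

Every subset of $B$ satisfies the hypothesis of the theorem. The $Q_k$ are convolution operators, so they commute. Their kernels have integral 1, support in $[-\frac12,\frac12]^d$ and $L_1$ norm at most $D$. By Proposition 1, there is a constant $D_1$ such that the event
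$$\Omega=\{\|Q_l\xi\|_*\le D_1\delta_l\text{ for all }l\}$$
satisfies $\mathbb P(\Omega^c)\le Dn^{-p}$.

Let $f\in\Lambda(B_k,L)$ and suppose that $\Omega$ occurs. By (6), $\|Q_kY-f\|_*\le D\delta_k$. For $l>k$, the function
$$(\mathrm{Id}-Q_k)Q_lY=Q_l(f-Q_kf)+(\mathrm{Id}-Q_k)Q_l\xi$$
is bounded by $D\delta_l$ on $[0,1]^d$. So $\hat k\le k$ if $\lambda$ is large enough. If $\hat k=j<k$, we write
$$Q_jY-f=Q_j\xi+(\mathrm{Id}-Q_j)(Q_kY-f)-(\mathrm{Id}-Q_j)Q_kY.$$
On $[0,1]^d$ the three terms are bounded by $D_1\delta_j$, $D\delta_k$ and $\lambda\delta_k$. Thus $\|\widetilde f-f\|_\infty\le D\delta_k$ on $\Omega$.

For every $j$, (2) and the properties of the kernels give $\|Q_jf-f\|_\infty\le D$. Hence $\mathbb E_f\|\widetilde f-f\|_\infty^{2p}\le D$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $Dn^{-p/2}\le D\delta_k^p$ to the $p$-th moment of the loss. This finishes the proof.

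## 6 Proof of Theorem 3

Let $f\in\Lambda(B,L)$, $\delta=\psi_n(1/\kappa')$ and $\zeta=\max_{r\in\mathcal R}\|P_r\xi\|_*$. We have $\mathcal C(f)=\zeta$, so the density of $(g_k)$ gives $\mathcal C(\check f_B)\le\zeta+\delta$. Therefore
$$\|P_r(\check f_B-f)\|_*\le2\zeta+\delta\quad\text{for all }r\in\mathcal R.$$
Proposition 3 with $\varepsilon=2\zeta+(1+|L|)\delta$ yields $\|\check f_B-f\|_\infty\le D(\zeta+\delta)$. Every $r\in\mathcal R$ satisfies $|r|\le\kappa'$, so $\mathbb E\zeta^p\le D\delta^p$ by Proposition 1. Since $1/\kappa'=\frac{d+1}{2d}s(B)$, the theorem follows.

## 7 Proof of Theorem 4

We use a slowly damped cosine. Shifting it by one period changes it so little that the change can be corrected without violating any of the Hölder conditions.

Let $q\ge2$, $S=\{1,\dots,m\}$ and $T=\{m+1,\dots,2m\}$. Consider the $2m$ sets $K$ of the form $S\cup\{j\}$ with $j\in T$, or $T\cup\{j\}$ with $j\in S$. Let $B$ consist of the vectors $\beta^K$ given by
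$$\beta^K_i=q^{-2}\quad(i\in K),\qquad\beta^K_i=q^{-1}\quad(i\notin K).$$
Then $\kappa(B)=(m+1)q^2+(d-m-1)q$. We shall verify the conditions of Proposition 4 with $\kappa=2m(q^2-q)$. This is enough: $\kappa(B)/\kappa$ tends to $\frac{m+1}{2m}$ as $q\to\infty$, so $1/\kappa\le\tau s(B)$ for $q$ large.

Put $h=\delta^{q^2}$, $M=\delta^{-q}$ and
$$u(x)=\max_{i\in S}|x_i|/h,\qquad v(x)=\max_{i\in T}|x_i|/h.$$
For $t\ge0$, let $\omega(t)=(1-t/M)_+$ and $\phi(t)=\omega(t)\cos2\pi t$. The function $\phi$ is bounded by 1, is 8-Lipschitz and vanishes on $[M,\infty)$. The function
$$\phi(t)-\phi(t+1)=\big(\omega(t)-\omega(t+1)\big)\cos2\pi t$$
is bounded by $1/M$ and is $(8/M)$-Lipschitz. We define
$$F=\phi(u\wedge v),\qquad G=\phi\big(u\wedge(v+1)\big)+C,\qquad C=\big(1-\omega(u)\big)\big(\phi(v)-\phi(v+1)\big).$$
Both $F$ and $G$ take their values in $[-2,2]$.

• **Proof of (b) and (c)**

Where $v\ge M$, we have $F=G=\phi(u)$. Where $u\ge M$, we have $F=G=\phi(v)$. So $F(x)\ne G(x)$ implies $|x_i|<Mh=\delta^{q^2-q}$ for all $i\le2m$, which gives (c). At a point with $u=\frac12$ and $v=0$, we have $F=1$ and $G=-1+\frac1{2M}+\frac1{2M^2}\le0$, which gives (b).

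• **Proof of (a)**

Let $c\in\{0,1\}$ and $t=u\wedge(v+c)$, and fix $x$. If $u(x)\le v(x)+c$, choose $j\in T$ with $|x_j|=hv(x)$ and take $K=S\cup\{j\}$. Then, for all $y$,
$$u(y)\wedge(|y_j|/h+c)\le t(y)\le u(y).$$
Otherwise, choose $j\in S$ with $|x_j|=hu(x)$ and take $K=T\cup\{j\}$. Then, for all $y$,
$$(|y_j|/h)\wedge(v(y)+c)\le t(y)\le v(y)+c.$$
In both cases the two bounds involve only the coordinates in $K$, and they coincide at $y=x$. Hence $|t(y)-t(x)|\le\max_{i\in K}|y_i-x_i|/h$. Since $h^{1/q^2}=\delta$,
$$|\phi(t(y))-\phi(t(x))|\le8\max_{i\in K}\big(1\wedge|y_i-x_i|/h\big)\le8\delta^{-1}\max_{i\in K}|y_i-x_i|^{\beta_i^K}.$$
For the correction term, note that $h^{-\beta_i^K}\le h^{-1/q}=M$ for every $i$. Therefore
$$|C(y)-C(x)|\le\frac9M\max_i\big(1\wedge|y_i-x_i|/h\big)\le9\max_i|y_i-x_i|^{\beta_i^K}.$$
These two inequalities give (a), and the theorem is proved.

## 8 Proofs of the lemma and propositions

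### Proof of Lemma 1

Taking four equal vectors in (3) gives $s^*(B)\le s(B)$. Let $a^{(1)},\dots,a^{(4)}\in A$, and let $r$ be their coordinatewise second smallest value. For each $i$, at most one index $m$ satisfies $a_i^{(m)}<r_i$. Call this index exceptional for $i$. Summing over $i$ gives $3|r|<\sum_m|a^{(m)}|\le4\kappa(B)$.

If $d\le3$, some index is never exceptional. If $\mathrm{card}(B)\le3$, two of the four vectors are equal, and their indices are never exceptional. In both cases $|r|\le\kappa(B)$.

### Proof of Proposition 1

The centred Gaussian field $Z=P_r\xi$ has variance $v^2=\sigma^2/(n\delta^{|r|})\le\sigma^2\delta^2/\log n$, and
$$\mathbb E(Z(x)-Z(y))^2\le2v^2\sum_i|x_i-y_i|\delta^{-r_i}.$$
For $0<\eta\le1$, the cube $[-1,2]^d$ is therefore covered by $N(\eta)\le Dn\eta^{-2d}$ balls of radius $\eta v$ in the canonical metric. Dudley's entropy bound gives a continuous version of $Z$, with
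$$\mathbb E\sup Z\le Dv\int_0^1\sqrt{\log N(\eta)}\,d\eta\le D\delta.$$
The Borell–TIS inequality states that $\mathbb P(\sup Z>\mathbb E\sup Z+z)\le e^{-z^2/(2v^2)}$ for $z\geq0$. We apply it to $Z$ and $-Z$ with $z=t\delta$. Both results can be found in Adler and Taylor (2007).

### Proof of Proposition 2

The case $k=1$ is immediate. For $k=2$, every vertex lies on a side along which the increment of $F$ is at most $\varepsilon$ in absolute value. Two opposite sides must then have this property, which gives the bound $2\varepsilon$.

For $k=3$, parametrize the box by $[0,1]^2\times[0,1]$ and write its points as $(x,z)$. Let $M(z)$ be the mixed difference of $F(\cdot,z)$ on the square. We have to bound $|M(1)-M(0)|$. Put
$$w(x)=\max_zF(x,z)-\min_zF(x,z),\qquad N=\{x\in[0,1]^2:w(x)>2\varepsilon\}.$$
The function $w$ is continuous. If $x\in N$, direction 3 is never flat at $(x,z)$, so direction 1 or 2 is flat there. For $i=1,2$, let $Z_i$ be the set of $z$ such that direction $i$ is flat at $(x,z)$ for all $x\in N$. Let $Z_3=[0,1]\setminus(Z_1\cup Z_2)$.

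Let $z,z'\in Z_1$, and consider one of the two sides of the square parallel to direction 1. If it meets $N$, the increments of $F(\cdot,z)$ and $F(\cdot,z')$ along it are both at most $2\varepsilon$ in absolute value. If it does not, then $w\le2\varepsilon$ at its endpoints. In either case the two increments differ by at most $4\varepsilon$. Thus $M(Z_1)$ has diameter at most $8\varepsilon$, and likewise $M(Z_2)$.

Let $z\in Z_3$. Then each of the directions 1 and 2 is flat at some point of $N\times\{z\}$. Two chords of the square in different directions intersect. So the values of $F$ at a point where direction 1 is flat and at a point where direction 2 is flat, both at height $z$, differ by at most $2\varepsilon$. It follows that $F(\cdot,z)$ has oscillation at most $4\varepsilon$ on $N$.

If $N$ is the whole square, this gives $|M|\le8\varepsilon$ on $Z_3$. Suppose instead that $N$ is a proper subset and that $Z_3\neq\emptyset$. Then $N\neq\emptyset$, and by continuity there is $x_0$ with $2\varepsilon<w(x_0)\le3\varepsilon$. For $z,z'\in Z_3$ and $x\in N$, comparison with $x_0$ gives
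$$|F(x,z)-F(x,z')|\le4\varepsilon+3\varepsilon+4\varepsilon.$$
For $x\notin N$ the left-hand side is at most $2\varepsilon$. In all cases, $M(Z_3)$ has diameter at most $44\varepsilon$.

Since $M$ is continuous, $M([0,1])$ is an interval. It is covered by three sets whose diameters add up to at most $60\varepsilon$, so its length is at most $60\varepsilon$.

### Proof of Proposition 3

Put $e=f-g$, $l=\mathrm{card}(B)$ and $X=[-\frac12,\frac32]^d$. All types below are taken in $A$. Fix a direction $j$, and call $a\in A$ *rough* if $a_j\ge\nu$.

*Step 1.* If $a$ and $b$ are rough, then
$$|a\vee b|=|a|+|b|-|a\wedge b|\le2\kappa(B)-\nu=\kappa',$$
so $a\vee b\in\mathcal R$. Suppose that $g$ has a rough type $b$ at $x\in X$, that $u\in H_b$, and that $f$ has a rough type $a$ at $x+u$. The box $x+u+H_{a\vee b}$ has its centre in $[-1,2]^d$. It is contained in both $x+2H_b$ and $x+u+H_a$. Averaging over it and using (4), we obtain
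$$|f(x+u)-g(x)|\le3\varepsilon. \tag{7}$$

*Step 2.* Let $S\subset X$ be a segment in direction $j$, of length at most $\delta^\nu$, on which $|e|>3\varepsilon$. Let $x,x'\in S$ be two points at which $g$ has the same type $b$. We claim that $\gamma=g(x')-g(x)$ satisfies $|\gamma|\le7\varepsilon$.

If $b$ is not rough, this follows from (4). Suppose that $b$ is rough and that $|\gamma|>7\varepsilon$. For $u\in H_b$, put
$$\varphi(u)=f(x'+u)-f(x+u).$$
If $f$ has a type which is not rough at $x+u$ or at $x'+u$, then $|\varphi(u)|\le\varepsilon$ by (4). Otherwise, (7) applied at $x$ and at $x'$ gives $|\varphi(u)-\gamma|\le6\varepsilon$. So the connected set $\varphi(H_b)$ lies in the union of the disjoint intervals $[-\varepsilon,\varepsilon]$ and $[\gamma-6\varepsilon,\gamma+6\varepsilon]$.

Since $|e(x)|>3\varepsilon$, (7) shows that $f$ has no rough type at $x$. Hence $|\varphi(0)|\le\varepsilon$, and therefore $|\varphi|\le\varepsilon$ on all of $H_b$. Averaging gives $|P_bf(x')-P_bf(x)|\le\varepsilon$. But $b=b\vee b\in\mathcal R$, so $|P_bf-g|\le2\varepsilon$ at both $x$ and $x'$. Thus $|\gamma|\le5\varepsilon$, a contradiction which proves the claim.

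The interval $g(S)$ is now covered by $l$ sets of diameter at most $7\varepsilon$, one for each type. By symmetry the same holds for $f(S)$. So $e$ has oscillation at most $14l\varepsilon$ on $S$.

*Step 3.* Let $y,y'\in X$ differ in only one coordinate, and by at most $\delta^\nu$. Then
$$|e(y')|\le\max(|e(y)|,3\varepsilon)+14l\varepsilon. \tag{8}$$
Indeed, if $|e(y')|>3\varepsilon$, apply Step 2 to the connected component of $y'$ in $[y,y']\cap\{|e|>3\varepsilon\}$, and use the continuity of $e$ at its other end.

Let $x\in[0,1]^d$. The mean of $e$ on the cube $x+H_{(\nu,\dots,\nu)}\subset X$ is at most $\varepsilon$ in absolute value. So this cube contains a point $y$ with $|e(y)|\le\varepsilon$. We pass from $y$ to $x$ by changing one coordinate at a time, and apply (8) $d$ times. This proves the proposition.

### Proof of Proposition 4

After a translation, the point in (b) is the origin. Let $\delta=\psi_n(1/\kappa)$ with $n$ large, and put $\chi(x)=(1-\max_i|x_i|/\delta)_+$. Let $z_1,\dots,z_N$ be the points of $4\delta\mathbb Z^d\cap[0,1]^d$. Then $\log N\ge c\log n$ for some $c>0$. For a constant $\eta>0$ and $1\le k\le N$, define
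$$f_0=\eta\delta\sum_{l=1}^N(\chi G)(\cdot-z_l),\qquad f_k=f_0+\eta\delta\,\big(\chi(F-G)\big)(\cdot-z_k).$$

Fix $k\ge0$ and $x$. The cubes $z_l+[-\delta,\delta]^d$ are at least $2\delta$ apart. So on $x+(-\delta,\delta)^d$ we have $f_k=\eta\delta(\chi\Phi)(\cdot-z_l)$ for a single $l$ and some $\Phi\in\{F,G\}$. Let $\beta$ be given by (a) at $x-z_l$. For $y\in x+(-\delta,\delta)^d$,
$$|f_k(y)-f_k(x)|\le\eta D_0\sum_i|y_i-x_i|^{\beta_i}+2\eta\max_i|y_i-x_i|\le\eta(D_0+2)\sum_i|y_i-x_i|^{\beta_i}.$$
For all other $y$,
$$|f_k(y)-f_k(x)|\le4\eta\delta\le4\eta\sum_i|y_i-x_i|^{\beta_i}.$$
Hence $f_0,\dots,f_N\in\Lambda(B,L)$ as soon as $\eta(D_0+4)\le\min_iL_i$.

By (b), these functions are at mutual distance at least $\eta\delta$ for $\|\cdot\|_\infty$. By (c), if $\eta$ is small enough, the Kullback divergences satisfy
$$K(\mathbb P_{f_k},\mathbb P_{f_0})=\frac n{2\sigma^2}\|f_k-f_0\|_2^2\le\frac{8D_0\eta^2}{\sigma^2}\log n\le\frac{\log N}{10}.$$

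We use Theorem 2.5 of Tsybakov (2009). Suppose that $N\geq2$, that $f_0,\dots,f_N$ are at mutual distance at least $2t$, and that the mean of these $N$ divergences is at most $\alpha\log N$ with $0<\alpha<1/8$. Then every estimator has, under one of the hypotheses, an error of at least $t$ with probability at least
$$\frac{\sqrt N}{1+\sqrt N}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log N}}\Big).$$
For $\alpha=1/10$ this tends to $4/5$. Thus $R_n(B)\ge2^{-1/p}\eta\delta/2$ for large $n$, which proves the proposition.
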